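# Following Regularized Solution Paths Uniformly Over the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosset showed that one Newton step per value of the regularization parameter tracks a curved solution path to within $O(\epsilon^2)$, where $\epsilon$ is the step size. Both the constant and the admissible range of $\epsilon$ depend on the data. We ask when the step can be fixed before the data are seen, and answer this for $l_2$-penalized classification. The $O(\epsilon^2)$ bound holds uniformly over all samples of each given size if and only if the loss satisfies, on positive margins, the two inequalities that define a self-concordant barrier. For every loss that is bounded below, including the logistic and exponential losses, the worst-case error does not even tend to zero. Running the same algorithm on a modified loss brings the worst-case error over $n$-point samples down to $O(\min\{\sqrt n,n\epsilon\})$, and we prove that no modified loss achieves a better order.

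## 1 Introduction

For a sample $(x_i,y_i)_{i=1}^n$ with $x_i\in\mathbb R^p$ and $y_i\in\{\pm1\}$, put $z_i=y_ix_i$ and consider the path

$$\hat\beta(\lambda)=\arg\min_\beta\ \sum_i \ell(z_i^\top\beta)+\frac\lambda2\|\beta\|^2 .\tag{1}$$

We call $z_1,\dots,z_n$ the *design* and $z_i^\top\beta$ the *margins*. A *margin loss* is a $C^3$ function $\ell$ on $\mathbb R$ with $\ell''>0$ and $\ell'(u)\to0$ as $u\to+\infty$. When it is bounded below, we normalize its infimum to $0$. Strong convexity then gives $\lambda\|\hat\beta(\lambda)\|^2\le n\ell(0)$, so the natural scale of the path near $\lambda=1$ is $\sqrt n$.

Rosset [11] follows such paths by repeatedly adding $\epsilon$ to $\lambda$ and taking a single Newton step. The error is $O(\epsilon^2)$ once $\epsilon$ is small relative to a regularity constant of the problem. Zhu and Liu [12] and Liu and Grigas [6] give step counts for related schemes, in terms of smoothness constants of the empirical loss. For logistic regression, Marteau-Ferey, Bach and Rudi [7], building on [2], use relative steps of order $1/(1+\|\beta\|\max_i\|x_i\|)$. For the logistic loss, a single observation of large norm can make any of these guarantees arbitrarily weak.

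The path itself is much better behaved. Differentiating the normal equations gives $\|\hat\beta'(\lambda)\|\le\|\hat\beta(\lambda)\|/\lambda$ for every design. It is therefore natural to ask for which losses the algorithm also works for every design, and what can be done for the others. Our answer is:

> The $O(\epsilon^2)$ guarantee is free of the design exactly when the loss is a self-concordant barrier on positive margins. For a loss that is bounded below, the worst-case error is at least of order $\sqrt n$ however small $\epsilon$ is. The best possible substitute for such a loss has worst-case error of order $\min\{\sqrt n,\ n\epsilon\}$.

Our upper bounds use the theory of self-concordance of Nesterov and Nemirovskii [9]. The main contribution is the converse direction. Their two inequalities, and their step length $1/\sqrt n$, are forced by the requirement that the algorithm work for all data.

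Section 2 describes the algorithm and the modified losses, and section 3 treats logistic regression. Section 4 states and proves the main results. Section 5 discusses their scope.

## 2 Path following with a surrogate loss

A *surrogate* is any $C^2$ function $g$ on $\mathbb R$ with $g''>0$. It may depend on $\ell$, $n$ and $\epsilon$, but not on the design. Write

$$F_\lambda(\beta)=\sum_i g(z_i^\top\beta)+\frac\lambda2\|\beta\|^2,\qquad \beta^g(\lambda)=\arg\min F_\lambda .$$

**Algorithm 1** *One Newton step per grid value, applied to $g$*

1. *Start at $\beta_0=\beta^g(\lambda_0)$.*
2. *For $t=0,1,\dots$, put* $\ \beta_{t+1}=\beta_t-[\nabla^2F_{\lambda_{t+1}}(\beta_t)]^{-1}\nabla F_{\lambda_{t+1}}(\beta_t)$.

With $g=\ell$ and $\lambda_t=\lambda_0+t\epsilon$, this is the algorithm of [11]. Whatever $g$ is used, we measure the error against the *original* path (1). For the grid $\lambda_t=1+t\epsilon$, define

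$$\operatorname{Err}_n(g,\epsilon)=\sup_{p,\ z_1,\dots,z_n\in\mathbb R^p}\ \ \max_{0\le t\le1/\epsilon}\ \|\beta_t-\hat\beta(\lambda_t)\| .$$

Multiplying the design by $c$ and $\lambda$ by $c^2$ divides both the path and the iterates by $c$. So $[1,2]$ represents any interval on which $\lambda$ doubles. Observations with $z_i=0$ have no effect, so $\operatorname{Err}_n$ is nondecreasing in $n$.

### 2.1 Smoothing the loss

Let $\mu>0$ and $\nu\ge1$. A $C^3$ surrogate $g$ is a *$(\mu,\nu)$-smoothing* of $\ell$ if, for all $u,r\in\mathbb R$,

$$|g'''(u)|\le2\mu^{-1/2}g''(u)^{3/2},\tag{2}$$

$$\ell(r)\ge\ell(u)+g'(u)(r-u)-\nu\mu.\tag{3}$$

A standard barrier construction gives a $(\mu,2)$-smoothing of every nonconstant convex $\ell\ge0$. The epigraph of $\ell$ contains no line. By [5], its universal barrier $B$ is therefore a self-concordant barrier with parameter $2$. In particular, $B$ is $C^3$, tends to infinity at the boundary, and satisfies $|D^3B[h,h,h]|\le2D^2B[h,h]^{3/2}$. Also, its Hessian is positive definite, and $\nabla B(a)^\top(b-a)\le2$ for $a$ in the interior of the epigraph and $b$ in the epigraph [8, Theorems 4.1.3 and 4.2.4]. Set

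$$g(u)=\min_s\ \{s+\mu B(u,s)\}.$$

The minimum is attained, because $-B_s\le2/(s-\ell(u))$. At the minimizer $s(u)$ we have $\mu B_s=-1$ and $g'=\mu B_u$.

For $h=(1,s'(u))$ we have $D^2B[h,(0,1)]=0$. Hence $g''=\mu D^2B[h,h]$ and $g'''=\mu D^3B[h,h,h]$, which gives (2). Taking $a=(u,s(u))$ and $b=(r,\ell(r))$, and using $s(u)>\ell(u)$, gives (3).

### 2.2 Computational considerations

Smoothing changes only the scalar weights and residuals in the Newton system. For $\delta\le1$, Theorem 3 below gives error at most $\delta\sqrt{n\ell(0)/\lambda}$ along a geometric grid of

$$O\!\left(1+\frac{\sqrt n}{\delta}\log\frac{\lambda_{\max}}{\lambda_{\min}}\right)$$

steps, each requiring one linear solve. This count involves neither $p$ nor the norms or conditioning of the features.

### 2.3 Connection to interior point and fitted methods

Bach, Thibaux and Jordan [3] followed a regularization path after smoothing with a fixed logarithmic barrier. Ostrovskii and Bach [10] built a self-concordant analogue of the logistic loss by conjugating a barrier. The surrogate in section 3 uses the same idea.

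Lower bounds for interior point methods, such as [1, 13], start from a self-concordant barrier and require the iterates to stay near its central path. Ours concern a more rigid algorithm, but make neither assumption.

There is also a parallel with singular perturbation problems. Il'in's fitted scheme [4] has order two on each fixed problem and order one uniformly. Our logistic surrogate behaves in the same way.

## 3 Example: $l_2$-penalized logistic regression

Let $\ell(u)=\log(1+e^{-u})$.

**Three observations defeat a small step.** Begin with the observations $(1,0)$ and $(0,2)$. At $\lambda=1$ their margins $u_j$ are positive and distinct. The logarithmic derivatives of the two coefficients are $-1/(1+u_j/(1+e^{-u_j}))$, and these differ, so the path is not moving radially. Choose orthonormal coordinates in which $\hat\beta(1)=(\rho,0)$ with $\rho>0$, and $\hat\beta'(1)$ has second coordinate $\sigma>0$. Now add

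$$z_3=\epsilon^{-2}\big(\epsilon\sigma/(2\rho),\,-1\big).$$

Its margin at $(\rho,0)$ is $\sigma/(2\epsilon)$, so it changes $\beta_0$ and $\beta_1$ by only $e^{-\Omega(1/\epsilon)}$. Its margin at $\beta_1$ is therefore $-\sigma/(2\epsilon)+O(1)$. There it contributes almost exactly $-z_3$ to the gradient, and an exponentially small amount to the Hessian.

Consequently $\|\beta_2\|=\Omega(\epsilon^{-2})$, while the true path has norm at most $\sqrt{3\log2}$. This is consistent with [11], where the design is fixed before $\epsilon$ tends to $0$.

**An explicit repair.** Given a margin $u$, solve $\tilde u+2\mu\sinh\tilde u=u$ and use

$$g'(u)=\ell'(\tilde u),\qquad g''(u)=\frac{\ell''(\tilde u)}{1+2\mu\cosh\tilde u}.\tag{4}$$

We check that this is a $(\mu,1)$-smoothing. Put $a=-g'(u)\in(0,1)$, so that

$$u-\tilde u=\mu\Big(\frac1a-\frac1{1-a}\Big).$$

Let $\psi(x)=1/x+\mu/x^2$ and $\Psi(a)=\psi(a)+\psi(1-a)$. Then $g''=1/\Psi$ and $g'''=\Psi'/\Psi^3$. Since $|\psi'|\le2\psi/x$ and $1/x\le\min\{\psi,\sqrt{\psi/\mu}\}$, we obtain (2), and also $|g'''|\le2g''\le1/2$.

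The tangent to $\ell$ at $\tilde u$ gives (3) with $\nu\mu$ replaced by $D=\ell(u)-\ell(\tilde u)+a(u-\tilde u)$. If $u\ge\tilde u$, then $D\le a(u-\tilde u)\le\mu$. Otherwise $D\le(1-a)(\tilde u-u)\le\mu$, because $\ell$ is $1$-Lipschitz.

With $\mu=512n\ell(0)\epsilon^2$ and $512n\epsilon^2\le1$, Theorem 3 bounds the error by $20n\epsilon$ for every design.

**The repair keeps order two on each fixed design.** Since $\tilde u$ lies between $0$ and $u$, we have $|g'(u)-\ell'(u)|\le\ell''(\tilde u)|u-\tilde u|\le\mu$. Thus $\|\beta^g(\lambda)-\hat\beta(\lambda)\|\le\mu\sum_i\|z_i\|=O(\epsilon^2)$ on $[1,2]$. Since $|g'''|\le1/2$, the usual Newton estimate gives

$$\|\beta_{t+1}-\beta^g(\lambda_{t+1})\|\le\tfrac14\sum_i\|z_i\|^3\,\|\beta_t-\beta^g(\lambda_{t+1})\|^2 .$$

The last norm is $O(\epsilon)$ by Theorem 3 and the bound on $\hat\beta'$, so the total error is $O(\epsilon^2)$.

## 4 Uniform closeness results

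**Theorem 1** *For a margin loss $\ell$, the following are equivalent.*

*(a) $\operatorname{Err}_6(\ell,\epsilon)=O(\epsilon^2)$ as $\epsilon\to0$.*

*(b) There are constants $M,\nu$ such that, for all $u\ge0$,*

$$|\ell'''(u)|\le2M\ell''(u)^{3/2}\qquad\text{and}\qquad\ell'(u)^2\le\nu\,\ell''(u).$$

*(c) For every $n$, $\operatorname{Err}_n(\ell,\epsilon)=O(\epsilon^2)$ as $\epsilon\to0$.*

Integrating (b) shows that $-\ell'(u)$ is of order $1/u$ at infinity, so these losses decrease like $-\log u$. One example is given by $\ell'(u)=(u-\sqrt{u^2+4})/2$. The usual losses fall under the next theorem instead.

**Theorem 2** *Let $\ell$ be a margin loss that is bounded below. There are $c,\epsilon_0>0$, depending only on $\ell$, such that for all $n\ge4$ and $0<\epsilon\le\epsilon_0$,*

$$\operatorname{Err}_n(\ell,\epsilon)\ge c\sqrt n,\tag{5}$$

$$c\min\{\sqrt n,n\epsilon\}\ \le\ \inf_g\operatorname{Err}_n(g,\epsilon)\ \le\ 34\sqrt{\ell(0)}\,\min\{\sqrt n,n\epsilon\}.\tag{6}$$

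*The infimum is over all surrogates. The lower bounds use only designs with $p\le3$.*

The upper bound holds more generally, and $\lambda$ may move in either direction.

**Theorem 3** *Let $\ell\ge0$ be any convex function with $\ell(0)>0$. Suppose that $|\lambda_{t+1}/\lambda_t-1|\le\epsilon$ for all $t$, and that $512n\nu\epsilon^2\le1$. If $g$ is a $(\mu,\nu)$-smoothing of $\ell$ with $\mu=512n\ell(0)\epsilon^2$, then for every design and every $t$,*

$$\sqrt{\lambda_t}\,\|\beta_t-\hat\beta(\lambda_t)\|\le24\sqrt{\nu\ell(0)}\ n\epsilon .$$

For a margin loss, the proofs use the notation

$$\alpha=-\ell'>0,\qquad w=\ell'',\qquad\varphi(u)=u\alpha(u),\qquad\kappa(u)=\frac{uw(u)}{\alpha(u)} .$$

### 4.1 Upper bounds

**Lemma 4** *Suppose $|g'''|\le2M(g'')^{3/2}$ on $\mathbb R$, with $M>0$, and $\lambda\|\beta^g(\lambda)\|^2\le E$ for all $\lambda$. Suppose also that $|\lambda_{t+1}/\lambda_t-1|\le\epsilon\le1/4$ and $\theta:=M\epsilon\sqrt E\le1/16$. Then $\beta_t-\beta^g(\lambda_t)$ has length at most $5ME\epsilon^2$ in the norm defined by $\nabla^2F_{\lambda_t}(\beta_t)$.*

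**Proof** The function $M^2F_\lambda$ is standard self-concordant, with Newton decrement

$$N_\lambda=M\big(\nabla F_\lambda^\top[\nabla^2F_\lambda]^{-1}\nabla F_\lambda\big)^{1/2}.$$

We use two facts about a point with $N=N_\lambda(\beta)<1$ [8, Theorems 4.1.13 and 4.1.14]. Its distance to $\beta^g(\lambda)$, in the norm of $\nabla^2F_\lambda(\beta)$, is at most $N/(M(1-N))$. After a Newton step, the decrement is at most $(N/(1-N))^2$.

We show by induction that $N_{\lambda_t}(\beta_t)\le4\theta^2$. The first fact then proves the lemma. The case $t=0$ is clear.

Given the bound at $t$, the first fact yields $M\sqrt{\lambda_t}\|\beta_t\|\le M\sqrt E+4.1\theta^2$. Passing to $\lambda_{t+1}$ adds $(\lambda_{t+1}-\lambda_t)\beta_t$ to the gradient, and the new Hessian is at least $3/4$ of the old one. Hence

$$N_{\lambda_{t+1}}(\beta_t)\le\tfrac2{\sqrt3}\big(4\theta^2+\theta+4.1\epsilon\theta^2\big)\le1.6\theta\le0.1 .$$

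The second fact gives $N_{\lambda_{t+1}}(\beta_{t+1})\le(1.6\theta/0.9)^2\le4\theta^2$. ∎

**Proof of Theorem 3** Let $P$ be the objective in (1), and let $\beta=\beta^g(\lambda)$. Sum (3) over the observations and use $\sum_ig'(z_i^\top\beta)z_i=-\lambda\beta$. This gives

$$P(\gamma)\ge P(\beta)+\tfrac\lambda2\|\gamma-\beta\|^2-n\nu\mu\qquad\text{for all }\gamma .$$

Taking $\gamma=0$ yields $\lambda\|\beta\|^2\le n\ell(0)+n\nu\mu\le2n\ell(0)$. Taking $\gamma=\hat\beta(\lambda)$ and using the strong convexity of $P$ yields $\lambda\|\beta-\hat\beta(\lambda)\|^2\le n\nu\mu$.

Lemma 4 applies with $M=\mu^{-1/2}$, $E=2n\ell(0)$ and $\theta=1/16$. Therefore

$$\sqrt{\lambda_t}\|\beta_t-\hat\beta(\lambda_t)\|\le\sqrt{n\nu\mu}+\tfrac5{256}\sqrt\mu\le24\sqrt{\nu\ell(0)}\,n\epsilon .\qquad∎$$

**Proof of the upper bound in (6)** If $1024n\epsilon^2\le1$, apply Theorem 3 with the smoothing of section 2.1. Otherwise take $g(u)=u^2$. Then all iterates are $0$, and the error is at most $\sqrt{n\ell(0)}\le32\sqrt{\ell(0)}\min\{\sqrt n,n\epsilon\}$. ∎

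**Proof that (b) implies (c)** On $[0,\infty)$ we have $(1/\alpha)'\ge1/\nu$, so $\varphi\le\nu$. The margins $u_i$ of $\hat\beta(\lambda)$ satisfy $\sum_i\varphi(u_i)=\lambda\|\hat\beta(\lambda)\|^2\ge0$. This sum is at most $E=n\nu$, and every $u_i$ is at least $-R$, where $R=n\nu/\alpha(0)$.

The function $w^{-1/2}$ has bounded derivative on $[-R-1,\infty)$. Extend it to a positive $C^1$ function $\omega$ on $\mathbb R$ with $|\omega'|\le M_1$. Let $g$ have $g''=\omega^{-2}$ and agree with $\ell$ on $[-R-1,\infty)$. Then $\beta^g=\hat\beta$, and for small $\epsilon$ Lemma 4 bounds the error of the $g$-iterates by $d=5M_1n\nu\epsilon^2$.

It remains to see that these are also the $\ell$-iterates. Let $r$ and $u$ be the margins of one observation at $\beta_t$ and at $\hat\beta(\lambda_t)$. Lemma 4 gives $|r-u|\le d\,\omega(r)$. If $r<-R$, this is at most $d\,(\omega(-R)+M_1|r-u|)$. So $r\ge-R-1$ once $\epsilon$ is below a threshold depending only on $n$ and $\ell$. ∎

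### 4.2 The regularity conditions are necessary

Since (c) contains (a), Theorem 1 will follow once we show that (a) implies (b). Assume (a) throughout this subsection.

We build designs in $\mathbb R^3$ with prescribed margins. Choose numbers $u_i$ with $E=\sum_i\varphi(u_i)>0$, and vectors $\zeta_i\in\mathbb R^2$ with $\sum_i\alpha(u_i)\zeta_i=0$. By the normal equations, the design

$$z_i=(u_i/\sqrt E,\ \zeta_i)\tag{7}$$

has $\hat\beta(1)=\sqrt E\,e_1$, with margins $u_i$. Put

$$A=I+\sum_iw(u_i)z_iz_i^\top,\qquad v=\hat\beta'(1)=-\sqrt E\,A^{-1}e_1 .$$

Expand the normal equations at $1+\epsilon$ to second order around $\beta_0$, and subtract the Newton equation. The result is

$$\beta_1-\hat\beta(1+\epsilon)=\tfrac12\epsilon^2V+o(\epsilon^2),\qquad V=A^{-1}\sum_i\ell'''(u_i)(z_i^\top v)^2z_i .$$

By (a), there is one constant $K$ with $\|V\|\le K$ for all such designs with $n\le6$.

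A *probe at $u$* consists of three observations with margin $u$, a common third coordinate, and second coordinates $(2,-1,-1)/\sqrt{w(u)}$.

**Lemma 5** *Suppose a design (7) with $n\le6$ contains a probe at $u$ and has $A_{23}=0$. Put $S=\sqrt E\,A_{12}$. Then, for every vector $\xi$ with $\xi_1=1$,*

$$\frac{|\ell'''(u)|}{w(u)^{3/2}}\,S^2\le K A_{22}^3\,(\xi^\top A\xi)^2 .$$

**Proof** The probe's second coordinates have sum $0$, and their cubes have sum $6w(u)^{-3/2}$. Reversing their signs therefore preserves $\hat\beta(1)$, $A$ and $v$, and subtracts

$$12\,\ell'''(u)w(u)^{-3/2}v_2^2\,A^{-1}e_2$$

from $V$. Both designs have $\|V\|\le K$, and $\|A^{-1}e_2\|\ge1/A_{22}$. Hence $|\ell'''(u)|w(u)^{-3/2}v_2^2\le KA_{22}$.

The second row of $Av=-\sqrt E\,e_1$ gives $|v_2|=|S|(A^{-1})_{11}/A_{22}$. Finally, $(A^{-1})_{11}\ge1/(\xi^\top A\xi)$ by Cauchy–Schwarz. ∎

**Lemma 6** *The function $\varphi$ is bounded on $[0,\infty)$.*

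**Proof** For $u>0$, differentiation gives

$$\frac{u\varphi'}{\varphi}=1-\kappa,\qquad u\kappa'=\kappa+\kappa^2+\frac{u^3\ell'''}{\varphi}.\tag{8}$$

Fix $u_*>0$ with $\ell'''(u_*)\ne0$. Such a point exists because $\ell'<0$ prevents $\ell''$ from being a positive constant on $(0,\infty)$.

Take any $a,b>0$ with $\kappa(a),\kappa(b)\le2$, and put $q^2=\min\{\varphi(a),\varphi(b)\}$. Use a design with all third coordinates zero, consisting of a probe at $u_*$ and two observations with margins $a,b$ and second coordinates $q/\alpha(a)$, $-q/\alpha(b)$. Then

$$S=q(\kappa(a)-\kappa(b)),\qquad A_{22}\le11,\qquad A_{11}\le3+\kappa(u_*).$$

Lemma 5 with $\xi=e_1$ gives $q|\kappa(a)-\kappa(b)|\le K_1$, for a constant $K_1>0$.

Suppose $\varphi$ is unbounded, and let $b_k$ be the first positive point where it equals $k$. By (8), $\kappa(b_k)\le1$. Pass to a subsequence with $\kappa(b_k)\to\kappa_\infty\in[0,1]$. Then

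$$|\kappa(u)-\kappa_\infty|\le K_1/\sqrt{\varphi(u)}\qquad\text{whenever }u>0\text{ and }\kappa(u)\le2.\tag{9}$$

For large $k$, let $I_k$ be the component of $\{\varphi>16K_1^2\}$ containing $b_k$. By (9), $\kappa$ avoids $[5/4,2]$ on $I_k$. By continuity it stays below $5/4$, so (9) holds throughout $I_k$. There are two cases.

*Case $\kappa_\infty=0$.* Here $\kappa\le1/4$ on $I_k$. By (8), $I_k$ is a half-line on which $\varphi$ grows at least like $u^{3/4}$. Then (9) makes $\kappa/u=-(\log\alpha)'$ integrable at infinity. This contradicts $\alpha\to0$.

*Case $\kappa_\infty>0$.* By (8), $\varphi\ge k/2$ on $[b_k/2,b_k]$, so $\kappa\to\kappa_\infty$ uniformly on these intervals. The design with a single observation of margin $u$ has

$$\|V\|=\frac{u^3|\ell'''(u)|}{\sqrt{\varphi(u)}\,(1+\kappa(u))^3}\le K.$$

Thus $u^3\ell'''/\varphi\to0$, and $u\kappa'\to\kappa_\infty+\kappa_\infty^2>0$, uniformly on the same intervals. This contradicts $\kappa(b_k)-\kappa(b_k/2)\to0$. ∎

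**Proof that (a) implies (b)** Given $u\ge0$, take a probe at $u$ whose common third coordinate is $u$. Add three observations with margins $1,0,0$ and respective vectors $\zeta_i$ equal to

$$\big(1/\alpha(1),\,0\big),\qquad\big(-1/\alpha(0),\,0\big),\qquad\big(0,\,-3\varphi(u)/\alpha(0)\big).$$

This is a design of the form (7), with $E\ge\varphi(1)$, $A_{23}=0$ and $S=\kappa(1)>0$. The entry $A_{22}$ does not depend on $u$.

The vector $\xi=(1,0,-1/\sqrt E)$ is orthogonal to all three probe observations. So Lemma 6 bounds $\xi^\top A\xi$ independently of $u$, and Lemma 5 gives the first inequality in (b).

That inequality implies $w(u)^{-1/2}\le w(0)^{-1/2}+Mu$. Hence $\alpha/\sqrt w\le\alpha(0)w(0)^{-1/2}+M\sup\varphi$, which is the second. ∎

### 4.3 Lower bounds

In this subsection $\ell$ is bounded below. Then $\alpha$ is decreasing and integrable at $+\infty$, so $\varphi(u)\to0$ as $u\to\infty$.

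The construction uses two observations of very large norm, which act as the walls of a wedge. They barely affect the first Newton step, and we position them so that this step lands on the edge of the wedge. Their curvature then holds all later iterates near that edge, which is a straight line, while the true path moves away from it.

Since $\kappa>0$ on $(0,\infty)$ and $\kappa(0)=0$, we can fix $a_1^\circ,a_2^\circ>0$ with $\kappa(a_1^\circ)>\kappa(a_2^\circ)$.

**Lemma 7** *There are $\eta,\epsilon_0,c_0>0$, depending only on $\ell$, with the following property. Let $m\ge1$ and $\epsilon\le\epsilon_0$, and let $g$ be a surrogate such that:*

*(i) for $j=1,2$, some $(a_j,g'(a_j),g''(a_j))$ is within $\eta$ of $(a_j^\circ,\ell'(a_j^\circ),\ell''(a_j^\circ))$ in each coordinate;*

*(ii) $U|g'(U)|+U^2g''(U)\le\eta m\epsilon^2$ for arbitrarily large $U$.*

*Then $\operatorname{Err}_{2m+2}(g,\epsilon)\ge c_0\sqrt m$.*

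**Proof** The design consists of $m$ copies of $q_j/\sqrt m$ and one copy of $Uh_j/\sqrt m$, for $j=1,2$, with $q_j,h_j\in\mathbb R^3$ chosen below. In the variable $b=\beta/\sqrt m$, Algorithm 1 takes Newton steps on

$$g(q_1^\top b)+g(q_2^\top b)+\frac1m\sum_{j=1}^2g(Uh_j^\top b)+\frac\lambda2\|b\|^2.\tag{10}$$

Denote its iterates by $b^{(t)}$.

*Step 1: a reference problem.* Let $q_1^\circ,q_2^\circ$ be the design (7) with margins $a_1^\circ,a_2^\circ$ and with $\zeta_1=(1/\alpha(a_1^\circ),0)$, $\zeta_2=(-1/\alpha(a_2^\circ),0)$. Here $A_{12}>0$. So the velocity $v^\circ$ at $\lambda=1$ has $\sigma:=v_2^\circ>0$ and $v_3^\circ=0$. Fix a compact interval $\Lambda\subset(1,2)$ of positive length on which the second coordinate of the reference path is nonzero.

For $\lambda\in\Lambda$, consider

$$\min_b\ \ell(q_1^\top b)+\ell(q_2^\top b)+\frac\lambda2\|b\|^2\quad\text{subject to }k_1^\top b\ge0,\ k_2^\top b\ge0.\tag{11}$$

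First take $q_j=q_j^\circ$ and $k_j=(0,-1,j)$. The edge $\{k_1^\top b=k_2^\top b=0\}$ is then the first coordinate axis.

We claim that the solution is not on the edge. If it were, the third component of the gradient there would vanish. The feasible directions $\pm e_1$, $(0,1,1)$ and $(0,-1,0)$ would force the other two components to vanish as well. The solution would then lie on the reference path, contrary to the choice of $\Lambda$.

The objective in (11) is strongly convex and the constraints are strictly feasible, so the solution is continuous in $(\lambda,q_j,k_j)$. Hence there are $c_0>0$ and a compact neighborhood $\mathcal N$ of the reference values of $(q_j,k_j)$ with two properties. On $\mathcal N$ the vectors $k_1,k_2$ are independent, and for all $\lambda\in\Lambda$ the solution is at distance at least $c_0$ from the edge.

*Step 2: landing on the edge.* Take $U$ as in (ii), and let $\tau\in[1/(2\sigma),2/\sigma]^2$. Put

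$$\alpha_j=-g'(a_j),\qquad\gamma=-Ug'(U)/m,\qquad\rho=(a_1\alpha_1+a_2\alpha_2+2\gamma)^{1/2},$$

$$h_j=(1/\rho,\ -\tau_j/\epsilon,\ j\tau_j/\epsilon),\qquad q_1=(a_1/\rho,\ 1/\alpha_1,\ 0).$$

Define $q_2$ by

$$\alpha_1q_1+\alpha_2q_2+\gamma(h_1+h_2)=\rho e_1 .$$

Its first coordinate is $a_2/\rho$. So the margins at $\rho e_1$ are $a_1,a_2,U,U$, and the last display is the normal equation of (10) at $\lambda=1$. Thus $b^{(0)}=\rho e_1$.

In what follows, implied constants depend only on $\ell$. Since $|\gamma|\le\eta\epsilon^2$, we have $q_j=q_j^\circ+O(\eta)$. The two large observations contribute $m^{-1}U^2g''(U)\sum_jh_jh_j^\top=O(\eta)$ to the Hessian at $b^{(0)}$. Therefore $b^{(1)}=\rho e_1+\epsilon v$, where $v=v^\circ+O(\eta+\epsilon)$ is continuous in $\tau$. Moreover,

$$h_j^\top b^{(1)}=1+\epsilon v_1/\rho-\tau_j(v_2-jv_3).$$

The continuous map

$$\tau\mapsto\left(\frac{1+\epsilon v_1/\rho}{v_2-jv_3}\right)_{j=1,2}$$

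has both coordinates equal to $1/\sigma+O(\eta+\epsilon)$. For small $\eta$ and $\epsilon_0$ it maps the square into itself. Choose $\tau$ to be a Brouwer fixed point. Then $h_1^\top b^{(1)}=h_2^\top b^{(1)}=0$.

Put $k_j=\epsilon h_j/\tau_j=(O(\epsilon),-1,j)$. For small $\eta$ and $\epsilon_0$, the parameters $(q_j,k_j)$ lie in $\mathcal N$, and the grid meets $\Lambda$.

*Step 3: staying on the edge.* Fix $g$, $m$ and $\epsilon$. Let $U\to\infty$ through values satisfying (ii), along a subsequence on which $(q_j,k_j)$ converge. At time $1$, the iterate and all its margins are bounded independently of $U$.

A Newton step preserves this property. Indeed, let $d$ be the step from a point $\beta$ with margins $u_i$. Multiplying the Newton equation by $d$ and applying Cauchy–Schwarz gives

$$\sum_ig''(u_i)(z_i^\top d)^2+\lambda\|d\|^2\le\sum_i\frac{g'(u_i)^2}{g''(u_i)}+\lambda\|\beta\|^2 .$$

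As $g''$ is continuous and positive, both $d$ and the margin changes $z_i^\top d$ remain bounded. Hence, for each $t\ge1$, $b^{(t)}$ is bounded and $h_j^\top b^{(t)}\to0$. Its distance from the limiting edge tends to $0$.

*Step 4: the true path.* Replace $g$ by $\ell$ in (10), and fix a grid value $\lambda\in\Lambda$. All terms are nonnegative and the value at $0$ does not depend on $U$, so the minimizers are bounded.

Because $\ell(u)\to\infty$ as $u\to-\infty$, every limit point of these minimizers is feasible for the limiting problem (11). At any strictly feasible point, the two terms containing $U$ tend to $0$. Comparison with such points shows that every limit point solves (11).

By Step 1, this solution is at distance at least $c_0$ from the edge. Together with Step 3, and after multiplying by $\sqrt m$, this proves the lemma. ∎

The next lemma shows that accuracy at the starting point forces a surrogate to have a small tail.

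**Lemma 8** *There is $\delta_0>0$, depending only on $\ell$, with the following property. If $n\ge4$, $0<\delta\le\delta_0$ and $\operatorname{Err}_n(g,\epsilon)\le\delta\sqrt n$, then condition (i) of Lemma 7 holds, and $U|g'(U)|+U^2g''(U)\le3\delta^2$ for arbitrarily large $U$.*

**Proof** We use only $t=0$ and $p=1$. For $x>0$, let $b_g(x)$ minimize $g(xb)+b^2/2$, so that $b_g=-xg'(xb_g)$. Define $b_\ell$ in the same way. The design with all $z_i=x/\sqrt n$ gives

$$|b_g(x)-b_\ell(x)|\le\delta\qquad\text{for all }x>0.\tag{12}$$

*Condition (i).* Given $a>0$, take $x=\sqrt{a/\alpha(a)}$, so that $xb_\ell(x)=a$. By (12), the point $\tilde a=xb_g(x)$ satisfies

$$|\tilde a-a|\le x\delta,\qquad|g'(\tilde a)-\ell'(a)|\le\delta/x.$$

Apply this at $a_j^\circ$ and $a_j^\circ+s$, with $s>0$ small and fixed. The mean value theorem gives a point $a_j$, between the two resulting points, at which $g''$ equals the difference quotient of $g'$. As $\delta\to0$, this quotient tends to the corresponding quotient of $\ell'$, uniformly in $g$. Also, $g'(a_j)$ lies between the two endpoint values. Choosing first $s$ and then $\delta_0$ small gives (i).

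*The sign of $g'$.* Suppose $g'(u)\ge0$ somewhere. Take $n-1$ observations equal to $1/\sqrt{n-1}$ and one equal to $T$. For each fixed $\beta>0$, we have $Tg'(T\beta)\to\infty$ as $T\to\infty$. The normal equation then gives $\limsup_{T\to\infty}\beta^g(1)\le0$.

On the other hand, $\ell'<0$ gives $\hat\beta(1)\ge\sqrt{n-1}\,b_\ell(1)$. This is impossible if $\delta_0<b_\ell(1)/2$. So $g'<0$ everywhere.

*The tail.* For $U>0$, take $x=\sqrt{U/|g'(U)|}$. Then $b_g(x)^2=U|g'(U)|$, and $x\to\infty$ with $U$. Meanwhile $b_\ell(x)^2=\varphi(u)$, where $u/\alpha(u)=x^2$, so $b_\ell(x)\to0$.

By (12), $\limsup_{U\to\infty} U|g'(U)|\le\delta^2$. Since $|g'(U)|\ge\int_U^\infty g''$, we also get $\liminf_{U\to\infty} U^2g''(U)\le\delta^2$. ∎

**Proof of the lower bounds in Theorem 2** Put $m=\lfloor(n-2)/2\rfloor\ge n/5$.

For $g=\ell$, condition (i) of Lemma 7 is immediate. Since $\varphi(U)=U\int_U^\infty w\to0$, we have $\liminf_{U\to\infty} U^2w(U)=0$, and (ii) follows. This proves (5).

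For a general $g$, put $\delta=c\min\{1,\sqrt n\,\epsilon\}$, where

$$0<c<\min\{\delta_0,\ \sqrt{\eta/15},\ c_0/\sqrt5\}.$$

Suppose $\operatorname{Err}_n(g,\epsilon)\le\delta\sqrt n$. Since $3\delta^2\le\eta m\epsilon^2$, Lemma 8 supplies both hypotheses of Lemma 7. Then $\operatorname{Err}_n(g,\epsilon)\ge c_0\sqrt{n/5}>\delta\sqrt n$, a contradiction. This proves the lower bound in (6). ∎

## 5 Extensions

**Kernel methods and nonsmooth losses**

The bounds do not involve $p$, and all iterates lie in the span of the observations. Theorem 3 therefore holds in any reproducing kernel Hilbert space, even with an unbounded kernel. It requires no smoothness of $\ell$, so it also covers the hinge loss.

**More Newton steps**

Step 3 of Lemma 7 applies to any finite sequence of Newton steps. The lower bounds therefore persist if several steps are taken at each grid value, provided their number is fixed before the design is seen. The norms of the two large observations may have to grow very quickly with that number. In the example of section 3, a norm of order $\epsilon^{-2}$ was enough.

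**Other algorithms and penalties**

The optimality statement (6) concerns Algorithm 1 on an equally spaced grid, with one surrogate applied to every observation. We have not proved it for adaptive grids, for smoothings that couple the observations, or for schemes whose weights differ from $g''$. Whether these can improve the dependence on $n$ at the same cost per step is left open, as is the corresponding question for the $l_1$ penalty.
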